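# An Efficient Algorithm for Fair Multi-Agent Bandits with Short-Lived Pseudonyms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that learn to maximize Nash social welfare in multi-agent bandits follow every agent for the whole horizon, although the objective does not depend on who is who. We ask how long an agent must remain recognizable. In our model, $N$ agents report their rewards under pseudonyms that are redrawn every $d$ rounds. For $K$ arms and $T$ rounds, we give an efficient algorithm with expected regret $\tilde O(\sqrt{NKT})$ whenever $d\ge\min\{N,\log_2T\}$. This bound was previously known with permanent identities. The lifetime is optimal up to a constant factor when $T\ge(NK)^2$. Sublinear regret is possible exactly when $d\ge N$, and below this threshold the unavoidable regret per round is $2^{-\Theta(d)}$. If rewards are independent across agents, the threshold drops to $d>\log_2N$, and the unavoidable regret per round below it is $(d2^{-d})^{2d}2^{\pm O(d)}$.

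## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly chooses one of $K$ arms and observes a random reward. In the multi-agent version of Hossain, Micha, and Shah (2021), each choice affects $N$ agents, who may disagree about which arms are good. The learner seeks a distribution over the arms that maximizes the *Nash social welfare* (NSW), the product of the agents' expected rewards.

Jones, Nguyen, and Nguyen (2023) gave an efficient algorithm for this problem with regret $\tilde O(\sqrt{NKT}+NK)$, and an inefficient one with regret $\tilde O(\sqrt{KT}+N^2K)$. Both maintain an $N\times K$ matrix that records how each agent has responded to each decision. A city or a platform may be unable, or forbidden, to keep such a record. A learner who maximizes the total reward does not need it, because a secret ballot in each round suffices.

For NSW a secret ballot does not suffice. Consider two agents and three arms. Each of the first two arms pays 1 to one agent and 0 to the other, and the third pays 0.4 to both. If the first two arms favor different agents, the optimal policy mixes them evenly. If they favor the same agent, that policy has welfare zero. Unlabeled rewards look identical in the two cases. A fair learner must therefore link some reports, which raises the following question:

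*For how many rounds must an agent remain recognizable for the Nash-optimal policy to be learned with low regret?*

**Our main contribution** is an answer with matching upper and lower bounds (Table 1). We give the agents pseudonyms with a *lifetime* of $d$ rounds. Our efficient algorithm reduces the lifetime needed for $\tilde O(\sqrt{NKT})$ regret from $T$ to $\min\{N,\lceil\log_2T\rceil\}$. If $d<N$, every algorithm has regret at least $128^{-d}T/2$, even with two arms. We also show that independence across agents shortens the required lifetime exponentially. In both models, one extra round of lifetime at the threshold takes the regret from linear to $\tilde O(\sqrt T)$.

**Table 1.** Regret as a function of the lifetime. The second bound of Jones et al. is proved by adding the agents' variances, so we list it under independent rewards.

| Rewards | Lifetime | Regret | Efficient | Reference |
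|---|---|---|---|---|
| arbitrary | $d=T$ | $\tilde O(\sqrt{NKT}+NK)$ | yes | Jones et al. |
| arbitrary | $d\ge\min\{N,\log_2T\}$ | $\tilde O(\sqrt{NKT})$ | yes | Theorem 4.5 |
| arbitrary | $d<N$ | $O(d^22^{-d/2}T)+\tilde O(\sqrt{NKT})$ | yes | Theorem 4.5 |
| arbitrary | $d<N$ | $\ge128^{-d}T/2$ | – | Theorem 5.1 |
| independent | $d=T$ | $\tilde O(\sqrt{KT}+N^2K)$ | no | Jones et al. |
| independent | $\log_2N<d\le N$ | $O_N(\sqrt{K^dT}\log T)$ | no | Theorem 4.8 |
| independent | $d\le\log_2N$, $d<K$ | $(d2^{-d})^{2d}2^{\pm O(d)}T$ as $T\to\infty$ | no | Theorems 4.8, 5.2 |

Our guarantees hold in expectation, while those of Jones et al. hold with high probability. We do not optimize logarithmic factors. Pseudonyms limit what the learner observes, but we do not claim that they provide differential privacy.

## 2 Other related works

Zhang, Deo-Campo Vuong, and Luo (2024) study the geometric mean in place of the product, with permanent identities. In the anonymous bandits of Esfandiari, Mirrokni, and Schneider (2022), the learner observes sums over groups of named users and maximizes the total reward.

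The closest question is that of Ge et al. (2026), who estimate moments of a voter distribution from few queries per voter and use them to optimize inequality-aware objectives. Rabani, Schulman, and Swamy (2014) and Kwon et al. (2022) learn mixtures of $M$ types from short episodes, where $2M-1$ observations per episode identify the mixture. In these works individuals are sampled separately. Our learner sees the whole population at once, with possibly correlated rewards, and pays for exploration in Nash welfare.

We use several known ideas. That $d$ moments determine a product of probabilities up to $2^{-\Omega(d)}$ goes back to Even et al. (1992). We regularize the product as in Carleman's determinant (see Simon 2005). Our estimators use the score function (Williams 1992) and independent copies in an exponential series (Bhanot and Kennedy 1985). They feed log-barrier mirror descent (Foster et al. 2016). The rotation in Theorem 5.1 resembles lower bounds for multi-reference alignment (Bandeira, Niles-Weed, and Rigollet 2020).

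That projections on about $\log_2N$ coordinates determine $N$ points, with parity as the extremal example, is classical (Frankl and Pach 1983; Wigderson and Yehudayoff 2016). We need a Lipschitz version, which we obtain from the leading-monomial argument of Forbes and Shpilka (2013).

## 3 Preliminaries

Each arm $a\in[K]$ has a distribution $D_a$ on $[0,1]^N$ with mean $(\mu^\star_{j,a})_{j\in[N]}$. Rewards are *independent* if every $D_a$ is a product distribution. We assume this only where stated. In round $t$ the learner chooses a policy $\pi_t$ in the simplex $\Delta^K$, an arm $a_t\sim\pi_t$ is drawn, and a fresh reward vector is drawn from $D_{a_t}$.

The rounds are divided into consecutive *windows* of $d$ rounds. Each window has its own hidden, independent, uniformly random permutation of the agents. The learner sees $a_t$ and the reward vector reordered by that permutation. Taking $d=T$ recovers the usual model.

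Let $\mathrm{NSW}(\pi,\mu)=\prod_j\sum_a\pi_a\mu_{j,a}$, $F(\pi)=\mathrm{NSW}(\pi,\mu^\star)$ and $F^\star=\max_\pi F(\pi)$. The regret is $R_T=\mathbb E\sum_{t\le T}(F^\star-F(\pi_t))$.

Write $\ell_{j,a}=1-\mu^\star_{j,a}$ for the losses, $\ell_j(\pi)=\sum_a\pi_a\ell_{j,a}$, and $\lambda(\pi)=\sum_j\ell_j(\pi)$. For $z\in[0,1]$, the *damped welfare* is $F_z(\pi)=\prod_j(1-z\ell_j(\pi))$. Thus $F_0=1$ and $F_z\ge F_1=F$. As Jones et al. observed, a large product forces a small total loss:
$$z\lambda(\pi)\le\ln(1/F_z(\pi)).\tag{1}$$

## 4 Algorithms

For Algorithm 1 we assume $T\ge\max\{NK,2^{10}\}$, since its bound is trivial otherwise. Set
$$L=\lceil\log_2T\rceil,\qquad q=\min\{d,N,L\},\qquad\tau=20q2^{-q/2}\,\mathbb 1\{q<N\},\qquad v_{\min}=\sqrt{NK/T}+\tau,$$
and let $\Omega=\{\pi\in\Delta^K:\pi_a\ge1/(NKT)\text{ for all }a\}$.

We cut each window into *slots* of between $q$ and $2q$ rounds, and use the feedback of the first $q$ rounds of each slot. The algorithm reshuffles the pseudonyms in each slot, so slots played with the same policy give i.i.d. observations.

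The algorithm keeps a guess $v$ of $F^\star$. A *batch* consists of $q+2$ *groups* of $n$ slots, where
$$\epsilon=\frac v{200L^2},\qquad n=\left\lceil\frac{20L^2N}{\epsilon^2}\right\rceil.$$
It lasts between $B$ and $2B$ rounds, where $B=(q+2)nq=\tilde O(N/v^2)$. Finally, let
$$M=\lceil T/B\rceil,\qquad\eta=\frac1{10L}\sqrt{\frac K{K+M}},\qquad Q=22L^2\sqrt{K(K+M)}+\frac{M\tau}v,$$
and let $\mathcal D(\pi',\pi)=\sum_a\big(\pi'_a/\pi_a-1-\ln(\pi'_a/\pi_a)\big)$.

> **Algorithm 1: Fair multi-agent bandits with pseudonyms**
>
> For $v=1,\frac12,\frac14,\dots$, while $v\ge v_{\min}$, run the following *epoch*.
>
> 1. Set $\pi$ to the uniform policy.
> 2. Play $\pi$ for one batch and compute $(z,\hat g)$ as in Lemma 4.3. Call the batch *damped* if $z<1$.
> 3. Set $\pi\leftarrow\arg\max_{\pi'\in\Omega}\ \eta\langle\hat g,\pi'\rangle-\mathcal D(\pi',\pi)$.
> 4. If the epoch has had $\lceil6Q\rceil$ damped batches, end it. Otherwise return to step 2.
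>
> Once $v<v_{\min}$, play the uniform policy. Stop after round $T$.

**Overall approach:** We never estimate $\mu^\star$. Multiplying the losses reported under one pseudonym in $m\le q$ rounds, and summing over pseudonyms, gives an unbiased estimate of $p_m=\sum_j\ell_j(\pi)^m$. We turn such power sums into a gradient of $\ln F$. There are two difficulties.

First, recovering $F$ from power sums by inclusion–exclusion can amplify their noise exponentially in $\lambda(\pi)$, which may cost a power of $T$. We use a different generating function, whose coefficients are bounded for all losses and all $N$.

Second, a poor policy can have such small welfare that its gradient is lost in the noise. We then damp the losses until $F_z(\pi)$ is about $v$. If $v$ is well below $F^\star$, every damped batch adds a constant to the linearized regret of mirror descent. Hence there are few damped batches, and seeing many of them is evidence that $v$ should be lowered.

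### 4.1 Analysis

Proofs omitted here appear in Appendix B. We start with the gradient of $\ln F_z$.

**Lemma 4.1.** *Suppose $F_z(\pi)>0$, and let $g_a=\sum_j\frac{z(\ell_j(\pi)-\ell_{j,a})}{1-z\ell_j(\pi)}$. Then $\sum_a\pi_a|g_a|\le2z\lambda(\pi)$, and every policy $\pi^\circ$ satisfies $\langle g,\pi^\circ-\pi\rangle\ge\ln(F(\pi^\circ)/F_z(\pi))$.*

The next lemma is the reason a logarithmic lifetime suffices for any number of agents.

**Lemma 4.2.** *For $x_1,\dots,x_N\in[0,1]$, let $\psi_j(w)=(1-wx_j)e^{(w-1)x_j}$ and $\Psi=\prod_j\psi_j$. Then $|\psi_j(w)|\le1$ for complex $|w|\le\sqrt2$, and the coefficient of $w^k$ in $\Psi$ has absolute value at most $2^{-k/2}$. Moreover $\Psi(1)=\prod_j(1-x_j)$, and as power series*
$$\Psi(w)=\exp\Big(-\sum_jx_j-\sum_{m\ge2}\frac{w^m}m\sum_jx_j^m\Big).$$

So the coefficients of $\Psi$ up to degree $q$ depend on only $q$ power sums. Their absolute values sum to at most 4, and their sum is within $3\cdot2^{-q/2}$ of the product. This leads to the following estimator.

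**Lemma 4.3.** *Let $v\in[v_{\min},1]$ and $\pi\in\Omega$. From a batch played with $\pi$, one can compute in polynomial time a number $z\in[0,1]$ and a vector $\hat g$ with $\sum_a\pi_a^2\hat g_a^2\le25L^2$. The first group determines $z$, a number $\kappa$, and an event of probability at least $1-T^{-5}$, on which we call the batch good. For a good batch:*

*(a) $F_z(\pi)\ge3v/4$, and if $z<1$ then $F_z(\pi)\le2v$.*

*(b) $\kappa\in[1/2,2]$, and every $\pi^\circ\in\Omega$ with $F(\pi^\circ)\ge v_{\min}$ satisfies*
$$\mathbb E\big[\langle\hat g,\pi^\circ-\pi\rangle\mid\text{first group}\big]\ge\kappa\ln\frac{F(\pi^\circ)}{F_z(\pi)}-\frac\tau v-\frac1T.$$

We also need the standard guarantee of mirror descent.

**Lemma 4.4.** *Let $\pi^{(i)}$ and $\hat g^{(i)}$ belong to the $i$-th batch of an epoch with at most $M$ batches. For every $\pi^\circ\in\Omega$,*
$$\sum_i\langle\hat g^{(i)},\pi^\circ-\pi^{(i)}\rangle\le21L^2\sqrt{K(K+M)}.$$

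**Theorem 4.5.** *For arbitrary reward distributions on $[0,1]^N$, Algorithm 1 runs in polynomial time and has*
$$R_T=\tilde O(\sqrt{NKT})+\mathbb 1\{d<N\}\cdot O(d^22^{-d/2}T).$$
*In particular, $R_T=\tilde O(\sqrt{NKT})$ if $d\ge\min\{N,\log_2T\}$.*

*Proof.* Step 3 is a separable convex program, so the running time follows from Lemma 4.3.

Let $\pi^\circ$ maximize $F$ over $\Omega$, and let $F^\circ=F(\pi^\circ)$. Mixing an optimal policy with weight $1/(NT)$ on the uniform policy shows $F^\circ\ge F^\star-1/T$. It therefore suffices to bound the regret against $F^\circ$. If $F^\circ<v_{\min}$, this is at most $Tv_{\min}=\sqrt{NKT}+\tau T$. Assume $F^\circ\ge v_{\min}$.

Condition on the history before an epoch with guess $v$. The epoch starts at most $M$ batches, and for the analysis we complete the last one. For a good batch $i$, let $y_i=\ln(F^\circ/F_{z_i}(\pi^{(i)}))$. The expected number of bad batches is at most $T^{-4}$, and every batch has $|\langle\hat g^{(i)},\pi^\circ-\pi^{(i)}\rangle|\le10LT^2$. Whether a batch starts depends only on the past, so Lemmas 4.3 and 4.4 give
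$$\mathbb E\sum_{i\text{ good}}\kappa_iy_i\le Q.\tag{2}$$

*The regret of one epoch.* A good undamped batch has $y_i\ge0$. Its regret per round is $F^\circ(1-e^{-y_i})\le2F^\circ\kappa_iy_i$. A good damped batch has $y_i\ge\ln(F^\circ/(2v))$, and hence
$$-2F^\circ\kappa_iy_i\le4\max_{x>0}x\ln(2v/x)\le3v.$$
Its regret per round is thus at most $F^\circ\le2F^\circ\kappa_iy_i+F^\circ+3v$. By (2), the expected regret of the epoch, including bad batches, is at most
$$2B\big(2F^\circ Q+(F^\circ+3v)\lceil6Q\rceil+F^\circ\big)=O\big(BQ(F^\circ+v)\big).\tag{3}$$

*Small guesses are rarely reached.* If $6v\le F^\circ$, every good batch has $y_i\ge0$ and every good damped batch has $y_i\ge1$. By (2), the expected number of damped batches is at most $2Q+1\le3Q$. By Markov's inequality, the guess is halved with probability at most $1/2$. The largest guess with $6v\le F^\circ$ exceeds $F^\circ/12$, so for every $v$,
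$$\Pr[\text{the guess reaches }v]\le12v/F^\circ.\tag{4}$$

*Summing over epochs.* By (3) and (4), a guess $v\ge v_{\min}$ contributes
$$O(vBQ)=\tilde O\big(vBK+v\sqrt{BKT}\big)+O(\tau T)=\tilde O(\sqrt{NKT})+O(\tau T).$$
Here we used $\tau\le v$, $B=\tilde O(N/v^2)$ and $v\ge\sqrt{NK/T}$. There are at most $L$ epochs, and at most $q$ if $\tau>0$. By (4), the final uniform phase contributes at most $12Tv_{\min}$.

In all cases $R_T=\tilde O(\sqrt{NKT})+O(q\tau T)$. The last term vanishes if $q=N$ and is $\tilde O(\sqrt T)$ if $q=L$. Otherwise $q=d<N$, and it is $O(d^22^{-d/2}T)$. ∎

### 4.2 An Inefficient Algorithm with Shorter Lifetime for Independent Rewards

Suppose now that rewards are independent and $d\le N$. For a tuple $\mathbf a\in[K]^d$, define a polynomial in $x_1,\dots,x_d$ by
$$P_{\mathbf a}(\mu)=\prod_{j=1}^N\frac{1+\sum_{i=1}^d\mu_{j,a_i}x_i}{d+1}.$$
It has at most $(N+1)^d$ coefficients, all in $[0,1]$. After a window with arms $\mathbf a$, we can form the same polynomial from the observed rewards. The result does not depend on the pseudonyms, and by independence its expectation is $P_{\mathbf a}(\mu^\star)$.

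Let $\hat P_{\mathbf a}$ be the average over the $n_{\mathbf a}$ such windows so far. Write $\|\cdot\|_\infty$ for the largest absolute coefficient, and set
$$\mathrm{err}_{\mathbf a}(\mu,\mu')=\|P_{\mathbf a}(\mu)-P_{\mathbf a}(\mu')\|_\infty,\qquad\iota=\ln(2(N+1)^dK^dT).$$

> **Algorithm 2: Optimism with pseudonyms**
>
> 1. Play each tuple $\mathbf a\in[K]^d$ for $\lceil\ln^2T\rceil$ windows.
> 2. Before each later window, let $\mathcal C$ be the set of $\mu\in[0,1]^{N\times K}$ with $\|P_{\mathbf a}(\mu)-\hat P_{\mathbf a}\|_\infty\le\sqrt{\iota/n_{\mathbf a}}$ for all $\mathbf a$.
> 3. Choose $(\pi,\tilde\mu)\in\Delta^K\times\mathcal C$ to maximize $\mathrm{NSW}(\pi,\tilde\mu)$, and play $\pi$ throughout the window. If $\mathcal C$ is empty, play the uniform policy.

Identifiability alone would not give $\sqrt T$ regret, because the rows of $\mu$ are unstable functions of these polynomials when agents are nearly alike. The welfare, however, is stable.

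**Lemma 4.6.** *If $2^d>N$, there is a constant $C_N$ such that for all $K,\pi,\mu,\mu'$,*
$$|\mathrm{NSW}(\pi,\mu)-\mathrm{NSW}(\pi,\mu')|\le C_N\,\mathbb E_{\mathbf a\sim\pi^{\otimes d}}\,\mathrm{err}_{\mathbf a}(\mu,\mu').$$

The constant comes from a compactness argument and is not explicit. Below the threshold some rows cannot be identified, but each such row carries an exponentially small share of the total loss. This gives the next bound.

**Lemma 4.7.** *If $\mathrm{err}_{\mathbf a}(\mu,\mu')=0$ for all $\mathbf a$ and $\pi'$ is optimal for $\mu'$, then*
$$\max_\pi\mathrm{NSW}(\pi,\mu)-\mathrm{NSW}(\pi',\mu)\le4(6d2^{-d})^{2d}.$$

**Theorem 4.8.** *Suppose rewards are independent and $d\le N$. If $2^d>N$, Algorithm 2 has $R_T=O_N(\sqrt{K^dT}\log T)$. If $2^d\le N$, it has $R_T\le4(6d2^{-d})^{2d}T+o(T)$, uniformly over instances with the given $N$ and $K$.*

## 5 Lower Bounds

Each lower bound uses two instances that give the same distribution of observations in a window, for every fixed sequence of arms. The probability of a transcript is a product of window likelihoods and the learner's choice probabilities. So every learner, even one that adapts within a window, plays identically distributed policies on the two instances.

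Let $F_+$ and $F_-$ be the two welfare functions. On one of the instances,
$$R_T\ge\frac T2\min_\pi\big(F_+^\star-F_+(\pi)+F_-^\star-F_-(\pi)\big).\tag{5}$$
In both constructions, extra agents always receive reward 1, and extra arms are copies of existing ones.

**Theorem 5.1.** *If $d<N$ and $K\ge2$, every algorithm has $R_T\ge128^{-d}T/2$ on some instance with rewards in $\{0,1\}$.*

*Proof.* We place $n=d+1$ agents evenly on a circle and hide a rotation. Let $\omega$ be a primitive $n$-th root of unity. For a unit complex number $\zeta$, define $D_\zeta$ as follows. Draw $\xi$ on the unit circle with density $1+\mathrm{Re}(\bar\zeta\xi)$ relative to the uniform distribution. Given $\xi$, reward each agent $j$ independently with probability $(1+\mathrm{Re}(\omega^j\xi))/2$. Since $\mathbb E\xi=\zeta/2$, agent $j$ has mean $\frac12+\frac14\mathrm{Re}(\omega^j\zeta)$. Instance $\zeta$ has the two arms $D_{\zeta(1\pm\mathrm i)/\sqrt2}$.

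*The rotation is invisible.* Every outcome probability of $D_\zeta$ is affine in $\zeta$ and $\zeta^{-1}$. The likelihood of a window is therefore a Laurent polynomial in $\zeta$ with exponents in $[-d,d]$. Replacing $\zeta$ by $\omega\zeta$ only relabels the agents, so it leaves this likelihood unchanged. Thus only exponents divisible by $n$ occur. As $n>d$, the likelihood does not depend on $\zeta$.

*The rotation moves the optimum.* A policy with $y=\pi_1-\pi_2\in[-1,1]$ has welfare $W(\zeta(1+\mathrm iy)/\sqrt2)$, where
$$W(u)=\prod_{j=1}^n\Big(\frac12+\frac{\omega^ju+\omega^{-j}\bar u}8\Big).$$
Since $W(\omega u)=W(u)$, its only monomials are the powers of $u\bar u$, together with $u^n$ and $\bar u^n$. Hence
$$W(u)=W_0(|u|)+(-1)^{n+1}2\cdot8^{-n}\,\mathrm{Re}(u^n),$$
where $W_0(r)$ is the average of $W$ over the circle of radius $r$. On each ray in the unit disk, $\ln W$ is concave. Its derivative at the origin is zero, because $\sum_j\omega^j=0$. So $W_0$ is nonincreasing on $[0,1]$.

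Choose the two instances with $(-1)^{n+1}\zeta^n=\mp\mathrm i$, and put $c=2\cdot128^{-n/2}$. Then
$$F_\pm(y)=W_0\Big(\sqrt{(1+y^2)/2}\Big)\pm c\,\mathrm{Im}\big((1+\mathrm iy)^n\big).$$
The sum $F_++F_-$ is maximized at $y=0$, while $F_\pm'(0)=\pm nc$. Each $F_\pm$ is a product of $n$ affine functions with values in $[0,1]$ and slopes of size at most $1/(4\sqrt2)$. Thus $|F_\pm''|\le n^2/32$.

Taking $y=\pm32c/n\in[-1,1]$ gives $F_\pm^\star\ge F_\pm(0)+16c^2$. Since $16c^2=128^{-d}/2$, the theorem follows from (5). ∎

If $T\ge(NK)^2$, then $\sqrt{NKT}\le T^{3/4}$. Theorems 4.5 and 5.1 then show that the shortest lifetime allowing regret $\tilde O(\sqrt{NKT})$ is $\Theta(\min\{N,\log T\})$.

The next theorem shows that the threshold in Theorem 4.8 is exact, and that its linear term is tight up to a factor $2^{O(d)}$.

**Theorem 5.2.** *If $2^d\le N$ and $K>d$, every algorithm has $R_T\ge2^{-O(d)}(d2^{-d})^{2d}T$ on some instance with deterministic, and hence independent, rewards.*

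## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $N,K,T$ | Numbers of agents, arms and rounds |
| $d$, $q$ | Lifetime of a pseudonym, and number of rounds linked by Algorithm 1 |
| $\ell_j(\pi)$, $\lambda(\pi)$ | Expected loss of agent $j$, and total expected loss |
| $F$, $F_z$ | Nash welfare and damped Nash welfare |
| $v$, $\tau$ | Guess of $F^\star$, and allowance for truncation error |
| $e_a$ | The $a$-th standard basis vector |

## Appendix B: Missing Proofs

### B.1 The Efficient Algorithm

Throughout this subsection, $\ell_j=\ell_j(\pi)$, $\lambda=\lambda(\pi)$ and $\Lambda=z\lambda$.

**Proof of Lemma 4.1.** For $x,y\in[0,1]$ we have $|x-y|\le x(1-y)+y(1-x)$. Hence
$$\sum_a\pi_a|\ell_j-\ell_{j,a}|\le2\ell_j(1-\ell_j)\le2\ell_j(1-z\ell_j),$$
which gives the first claim. For the second, $x-1\ge\ln x$ gives
$$\langle g,\pi^\circ-\pi\rangle=\sum_j\Big(\frac{1-z\ell_j(\pi^\circ)}{1-z\ell_j}-1\Big)\ge\ln\frac{F_z(\pi^\circ)}{F_z(\pi)}\ge\ln\frac{F(\pi^\circ)}{F_z(\pi)}.\qquad∎$$

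**Proof of Lemma 4.2.** For complex $u$,
$$|1-u|^2=1-2\,\mathrm{Re}\,u+|u|^2\le e^{-2\,\mathrm{Re}\,u+|u|^2}.$$
Thus $|\psi_j(w)|\le\exp(|w|^2x_j^2/2-x_j)\le1$ when $|w|\le\sqrt2$. Cauchy's estimate gives the coefficient bound. The last identity follows by expanding $\ln(1-wx_j)$. ∎

**Proof of Lemma 4.3.** Number the groups $0,\dots,q+1$, and write $F_z=F_z(\pi)$. Within a slot, let $a_i$ be the $i$-th arm, and let $X_{j,i}$ be one minus the reward reported by pseudonym $j$ in that round.

We use the vector Bernstein inequality (Pinelis 1994, in the form of Smale and Zhou 2007, Lemma 2). Consider $n$ i.i.d. vectors with $\|Z\|_2\le A$ and $\mathbb E\|Z\|_2^2\le\sigma^2$. With probability at least $1-2e^{-s}$, their average is within $\sigma\sqrt{2s/n}+2As/n$ of the mean. With $s=20L^2$, the error of a group average is at most
$$\sigma\epsilon\sqrt{2/N}+2A\epsilon^2/N.\tag{6}$$
We apply (6) to at most $T^2+2$ averages, so the total failure probability is at most $T^3e^{-20L^2}\le T^{-5}$. The batch is good if (6) holds for the averages from group 0.

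**The common scheme.** From group 0 we compute estimates $\hat F_z$ for $z\in\{0,T^{-2},2T^{-2},\dots,1\}$, with $\hat F_0=1$. We will show that in a good batch
$$|\hat F_z-F_z|\le v/4\quad\text{at every grid point}.\tag{7}$$
We output the largest grid point $z$ with $\hat F_z\ge v$. Values of $F_z$ at adjacent grid points differ by at most $N/T^2\le v/4$, so (7) implies (a). It also implies $F_z/\hat F_z\in[3/4,5/4]$ and, by (1), $\Lambda\le\ln(4/(3v))\le L$.

From the other groups we compute a vector $h$. We output $\hat g_a=h_a/\pi_a$ if $\|h\|_2\le5L$, and $\hat g=0$ otherwise. For a good batch we will prove three properties.

1. The vector $(h_a/\pi_a)_a$ satisfies (b) without the term $1/T$.
2. $\|h\|_2\le5L$ whenever (6) holds in the remaining groups.
3. $\|h\|_2\le T^{4L+3}$ always.

Since $\pi_a\ge T^{-2}$, properties 2 and 3 show that discarding a large $h$ changes the expectation in (b) by at most $2T^2\cdot T^{4L+3}\cdot T^3e^{-20L^2}\le1/T$. So (7) and the three properties prove the lemma.

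**Case $q=N$.** Let $Z_z=\prod_{j=1}^N(1-zX_{j,j})$. Its factors come from different rounds, so $\mathbb EZ_z=F_z$. Let $\hat F_z$ be its average in group 0. Let $h$ be the average in group 1 of $Z_z\sum_{j=1}^N(e_{a_j}-\pi)$, divided by $\hat F_z$.

Condition on the permutation and name each agent by its pseudonym. Then
$$\mathbb E\big[(\mathbb 1\{a_j=a\}-\pi_a)(1-zX_{j,j})\big]=\pi_az(\ell_j-\ell_{j,a}).$$
Hence $\mathbb E[h_a\mid\text{group }0]=\kappa\pi_ag_a$ with $\kappa=F_z/\hat F_z$, and Lemma 4.1 gives property 1.

Both averaged variables have norm at most $\sqrt2N$, which gives property 3. Since $N\le L$, their errors in (6) are at most $v/4$. This gives (7), and also $\|h\|_2\le(2\Lambda F_z+v/4)/\hat F_z\le5L$, which is property 2.

**Case $q<N$.** Here $2^{-q/2}\le v/20$, because $v\ge\tau$. For $m\le q$, define the slot statistics
$$Y_m=\sum_j\prod_{i=1}^mX_{j,i},\qquad V_m=(\pi-e_{a_1})Y_m.$$
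Independence across rounds gives
$$\mathbb EY_m=\sum_j\ell_j^m,\qquad\mathbb EV_{m,a}=\pi_a\sum_j(\ell_j-\ell_{j,a})\ell_j^{m-1}.$$
For both statistics we may take $A=\sqrt2N$ and $\sigma^2=2N\lambda$. Their errors in (6) are therefore at most $2\epsilon(1+\lambda)$.

We compute with power series in $w$ modulo $w^{q+1}$. Let $S[f]$ be the sum of the coefficients of $f$. Let $\|f\|$ be the sum of their absolute values, or of their Euclidean norms if they are vectors. This norm is submultiplicative. Define
$$U=zY_1+\sum_{m=2}^q\frac{z^mY_m}mw^m,\qquad V=\sum_{m=1}^qz^mV_mw^m,$$
with means $\bar U$ and $\bar V$. Let $\hat U_i$ be the average of $U$ in group $i\le q$, and let $\hat V$ be the average of $V$ in group $q+1$.

Apply Lemma 4.2 with $x_j=z\ell_j$. It gives
$$e^{-\bar U}=\Psi,\qquad\|\Psi\|\le4,\qquad|S[\Psi]-F_z|\le3\cdot2^{-q/2}.\tag{8}$$
Summing a geometric series shows that coordinate $a$ of $\Psi\bar V$ is the truncation of $\pi_a\Gamma_a$, where
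$$\Gamma_a(w)=\sum_jwz(\ell_j-\ell_{j,a})e^{(w-1)x_j}\prod_{i\ne j}\psi_i(w).$$
We have $\Gamma_a(0)=0$, and $\Gamma_a(1)=F_zg_a$ when $F_z>0$. Put $s_a=z\sum_j(\ell_j+\ell_{j,a})$, so that $\sum_a\pi_as_a=2\Lambda$. On $|w|=\sqrt2$, Lemma 4.2 gives $|\Gamma_a|\le\sqrt2e^{\sqrt2-1}s_a$. Cauchy's estimate now yields
$$\|\Psi\bar V\|\le12\Lambda,\qquad|S[\Gamma_a]-F_zg_a|\le6\cdot2^{-q/2}s_a.\tag{9}$$

*The welfare estimate.* Set $\hat F_z=0$ if the constant term of $\hat U_0$ exceeds $L$, and $\hat F_z=S[e^{-\hat U_0}]$ otherwise. In a good batch, this constant term is within $2\epsilon(1+\Lambda)$ of $\Lambda$.

In the first case $\Lambda\ge L-1$, so $F_z\le e^{1-L}\le v/4$. In the second case $1+\Lambda\le2L$. Then every group in which (6) holds satisfies the corresponding one of the bounds
$$\|\hat U_i-\bar U\|\le\xi,\qquad\|\hat V-\bar V\|\le\xi,\qquad\text{where }\xi=4L^2\epsilon=v/50.\tag{10}$$
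By (8) and (10), $|\hat F_z-F_z|\le4(e^\xi-1)+3v/20\le v/4$. This proves (7). The selected $z$ falls in the second case.

*The gradient estimate.* Let $\Delta_i$ be $\hat U_0-\hat U_i$ with its constant term deleted. Define
$$E=1+\sum_{k=1}^q\frac{\Delta_1\cdots\Delta_k}{k!},\qquad h=\frac{S[e^{-\hat U_0}E\,\hat V]}{\hat F_z}.$$
Let $c$ be the constant term of $\hat U_0-\bar U$, so $|c|\le\xi$. Given group 0, the $\Delta_i$ are independent with mean $\hat U_0-\bar U-c$, whose $(q+1)$-st power is zero. So $E$ has conditional mean exactly $e^{\hat U_0-\bar U-c}$. It is also conditionally independent of $\hat V$. Therefore
$$\mathbb E[h_a/\pi_a\mid\text{group }0]=e^{-c}S[\Gamma_a]/\hat F_z.$$

Put $\kappa=e^{-c}F_z/\hat F_z\in[1/2,2]$. By (9), this mean differs from $\kappa g_a$ by at most $7\cdot2^{-q/2}s_a/v$. Both $F_z$ and $F(\pi^\circ)$ are at least $2^{-q/2}$, so (1) gives
$$\sum_a(\pi_a+\pi^\circ_a)s_a=3\Lambda+z\lambda(\pi^\circ)\le2q.$$
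The error in the inner product with $\pi^\circ-\pi$ is thus at most $14q2^{-q/2}/v\le\tau/v$. With Lemma 4.1, this proves property 1.

If (10) holds in all groups, then $e^{-\hat U_0}E=\Psi(1+\rho)$ with $\|\rho\|\le e^{3\xi}-1\le4\xi$. Write
$$e^{-\hat U_0}E\,\hat V=\Psi\bar V+\rho\Psi\bar V+(1+\rho)\Psi(\hat V-\bar V).$$
Lemma 4.1 and (8)–(10) give property 2:
$$\|h\|_2\le\frac{2\Lambda F_z+12\Lambda2^{-q/2}+48\xi\Lambda+5\xi}{\hat F_z}\le5L.$$

Finally, all coefficients of the $\hat U_i$ lie in $[0,N]$. Hence $\|e^{-\hat U_0}\|$ and $\|E\|$ are at most $(1+Nq)^q\le T^{2L}$. Also $\|\hat V\|\le2Nq\le T^2$ and $1/\hat F_z\le T$. This proves property 3. ∎

**Proof of Lemma 4.4.** The optimality condition for step 3 and the three-point identity for $\mathcal D$ give
$$\eta\langle\hat g^{(i)},\pi^\circ-\pi^{(i)}\rangle\le\mathcal D(\pi^\circ,\pi^{(i)})-\mathcal D(\pi^\circ,\pi^{(i+1)})+\Big[\eta\langle\hat g^{(i)},\pi^{(i+1)}-\pi^{(i)}\rangle-\mathcal D(\pi^{(i+1)},\pi^{(i)})\Big].$$
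For $|y|\le1/2$,
$$\sup_{x>0}\{y(x-1)-(x-1-\ln x)\}=-y-\ln(1-y)\le y^2.$$
Applying this with $y=\eta\pi^{(i)}_a\hat g^{(i)}_a$ bounds the bracket by $25L^2\eta^2$. Also $\mathcal D(\pi^\circ,\pi^{(1)})\le K\ln(NT)\le2KL$. Telescoping bounds the sum by $2KL/\eta+25L^2\eta M\le21L^2\sqrt{K(K+M)}$. ∎

### B.2 The Inefficient Algorithm for Independent Rewards

Both lemmas rest on a rank bound.

**Lemma B.1.** *Let $(m_\alpha)_{\alpha\in\mathbb Z_{\ge0}^r}$ be a nonzero real array that vanishes whenever $\alpha$ has at most $k$ nonzero entries. Then the Hankel matrix $(m_{\beta+\gamma})_{\beta,\gamma}$ has a nonsingular submatrix of order $2^{k+1}$.*

*Proof.* Let $\alpha$ be lexicographically least with $m_\alpha\ne0$, and choose $k+1$ coordinates in its support. Let $\beta,\beta'$ range over the 0/1 vectors supported on those coordinates. If $\beta$ precedes $\beta'$, then $\alpha+\beta-\beta'$ precedes $\alpha$. So the submatrix $(m_{\beta+(\alpha-\beta')})_{\beta,\beta'}$ is triangular, with $m_\alpha$ on the diagonal. ∎

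The Hankel matrix of the moments of a signed measure with $s$ atoms has rank at most $s$, since each atom contributes a matrix of rank one.

**Proof of Lemma 4.6.** For $Z\in[0,1]^{N\times N}$, let $G(Z)=\prod_j(1+\sum_iZ_{j,i}x_i)$. Let $G_A(Z)$ be obtained by setting $x_i=0$ for $i\notin A$. We claim that for some constant $C$ and all $Z,Z'$,
$$\|G(Z)-G(Z')\|_\infty\le C\max_{|A|=d}\|G_A(Z)-G_A(Z')\|_\infty.\tag{11}$$

Let $p_\alpha(Z)=\sum_j\prod_iZ_{j,i}^{\alpha_i}$. For $\alpha\ne0$, the coefficient of $x^\alpha$ in the formal series $\ln G(Z)$ is a fixed nonzero multiple of $p_\alpha(Z)$. This has three consequences.

- Each $p_\alpha$ is a polynomial in the coefficients of $G$.
- If $\alpha$ is supported in $A$, then $p_\alpha$ is a polynomial in the coefficients of $G_A$.
- Each coefficient of $G$ is a polynomial in the $p_\alpha$ with $|\alpha|\le N$.

All these polynomials are Lipschitz on bounded sets.

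Suppose (11) fails. Then there are pairs $Z_k,Z_k'$ for which the left side is some $\delta_k>0$ and the maximum on the right is $o(\delta_k)$. By the first consequence and a diagonal argument, the limits
$$m_\alpha=\lim_k\frac{p_\alpha(Z_k)-p_\alpha(Z_k')}{\delta_k}$$
all exist along a subsequence. By the second, $m_\alpha=0$ if $\alpha$ has at most $d$ nonzero entries. By the third, some $m_\alpha$ is nonzero.

Every finite submatrix of the Hankel matrix of $m$ is a limit of matrices of rank at most $2N$. Lemma B.1 gives $2^{d+1}\le2N$, which contradicts $2^d>N$. This proves (11).

Now draw $b_1,\dots,b_N$ independently from $\pi$, and set $Z_{j,i}=\mu_{j,b_i}$ and $Z'_{j,i}=\mu'_{j,b_i}$. The coefficient of $x_1\cdots x_N$ in $G(Z)$ is the permanent of $Z$, whose expectation is $N!\,\mathrm{NSW}(\pi,\mu)$. Bound the maximum in (11) by a sum and take expectations. Each subtuple $(b_i)_{i\in A}$ has law $\pi^{\otimes d}$, so the lemma follows. ∎

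**Proof of Lemma 4.7.** Let $\nu$ be the signed measure that adds a unit mass at each row of the loss matrix $1-\mu$ and subtracts one at each row of $1-\mu'$. Cancel equal rows in pairs, and call the remaining rows *unmatched*. By unique factorization of the $P_{\mathbf a}$, every marginal of $\nu$ on at most $d$ coordinates is zero. In particular, the two matrices have the same total loss $\lambda(\cdot)$.

*Unmatched rows have small losses.* Fix an unmatched row $x$ and an arm $a$. The restriction of $\nu$ to $\{y:y_a=x_a\}$ is nonzero and finitely supported, so it has a nonzero moment. Its moments involving at most $d-1$ coordinates vanish. By Lemma B.1 it has at least $2^d$ atoms. Their weights are integers that sum to zero, so the positive weights sum to at least $2^{d-1}$. Thus at least $2^{d-1}$ rows of $1-\mu$ have entry $x_a$ in column $a$. Averaging over $a$ gives
$$\langle x,\tilde\pi\rangle\le2^{1-d}\lambda(\tilde\pi)\quad\text{for every policy }\tilde\pi.\tag{12}$$

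Let $F,F'$ be the welfare functions of $\mu,\mu'$, and let $\pi$ maximize $F$. We may assume $F(\pi)=e^{-H}>0$. We will show
$$F(\pi)-F(\pi')\le4e^{-H}(H2^{3-d})^{2d}.\tag{13}$$
The right side is largest at $H=2d$, where it is at most $4(6d2^{-d})^{2d}$. If $H>2^{d-3}$, then (13) is immediate. So assume $H\le2^{d-3}$.

*Both policies have small total loss.* By (1), $\lambda(\pi)\le H$, so by (12) unmatched rows have loss at most $1/4$ under $\pi$. The unmatched rows of the two matrices have equal total loss, and $s\le-\ln(1-s)\le2s$ on $[0,1/2]$. Hence $-\ln F'(\pi)\le2H$. Optimality of $\pi'$ and (1) give $\lambda(\pi')\le2H$.

On the segment from $\pi$ to $\pi'$, each unmatched row therefore has loss at most $\theta=H2^{2-d}\le1/2$. The losses of all unmatched rows sum to at most $4H$. Both $F$ and $F'$ are positive on this segment.

*Comparing the optima.* Let $\gamma=\ln(F(\pi)/F(\pi'))$ and $\gamma'=\ln(F'(\pi')/F'(\pi))$, both nonnegative. Let $A^2$ be the sum of $\langle x,\pi-\pi'\rangle^2$ over all rows $x$ of both loss matrices. The second derivative of $\ln$ is at most $-1$ on $(0,1]$, so optimality of $\pi$ and $\pi'$ gives $\gamma+\gamma'\ge A^2/2$.

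Moments of $\nu$ of degree at most $d$ vanish. On the segment we thus have
$$\ln F(\tilde\pi)-\ln F'(\tilde\pi)=\int\phi(\langle x,\tilde\pi\rangle)\,d\nu(x),\qquad\phi(s)=\ln(1-s)+\sum_{m=1}^d\frac{s^m}m.$$
On $[0,1/2]$ we have $|\phi'(s)|=s^d/(1-s)\le2s^d$. The mean value theorem and the Cauchy–Schwarz inequality give $\gamma+\gamma'\le A\sqrt{16H\theta^{2d-1}}$. Combining the two bounds,
$$\gamma\le32H\theta^{2d-1}=2^{d+3}\theta^{2d}\le4(2\theta)^{2d}.$$
Since $F(\pi)-F(\pi')\le e^{-H}\gamma$, this proves (13). ∎

**Proof of Theorem 4.8.** The arms of a window do not depend on that window's rewards. So the successive observations for each tuple are i.i.d. and unbiased. By Hoeffding's inequality and a union bound over tuples, coefficients and counts, $\mu^\star\in\mathcal C$ throughout with probability at least $1-1/T$. The complementary event contributes at most 1 to $R_T$.

Suppose $2^d>N$. Step 1 costs at most $\min\{T,dK^d\lceil\ln^2T\rceil\}=O(\sqrt{dK^dT}\log T)$. By optimism and Lemma 4.6, each later round has regret at most
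$$\mathrm{NSW}(\pi,\tilde\mu)-\mathrm{NSW}(\pi,\mu^\star)\le2C_N\,\mathbb E_{\mathbf a\sim\pi^{\otimes d}}\sqrt{\iota/n_{\mathbf a}}.$$
The tuple actually played has law $\pi^{\otimes d}$. Summed over complete windows, its values of $n_{\mathbf a}^{-1/2}$ total at most $2\sqrt{K^dT/d}$, by the Cauchy–Schwarz inequality. A final incomplete window costs at most $d$. The claim is trivial for $K>T$, and otherwise $\iota=O_N(\log T)$. This proves the first bound.

For the second, let $\rho(\delta)$ be the maximum of $\max_\pi\mathrm{NSW}(\pi,\mu)-\mathrm{NSW}(\pi',\mu)$ over triples $(\mu,\mu',\pi')$ in which $\pi'$ is optimal for $\mu'$ and all $\mathrm{err}_{\mathbf a}(\mu,\mu')\le\delta$. These sets of triples are compact and nested, and the objective is continuous. So $\rho(\delta)\to\rho(0)$ as $\delta\to0$.

Step 1 lasts $o(T)$ rounds. Each later round has regret at most $\rho(2\sqrt\iota/\ln T)=\rho(0)+o(1)$, and Lemma 4.7 bounds $\rho(0)$. ∎

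### B.3 The Lower Bound for Independent Rewards

**Proof of Theorem 5.2.** Let $n=d+1$ and $\varepsilon=d2^{-d}\le1/2$, and let $y^0=(1,3,2,\dots,2)/(2n)\in\Delta^n$. For $a\in[n]$, set
$$E_a=\sum_{s\in\{0,1\}^n}\frac{1-\varepsilon s_a}{1-\varepsilon\langle s,y^0\rangle},\qquad b_a=\frac{E_a}{\min_{a'}E_{a'}}\in\Big[1,\frac1{1-\varepsilon}\Big].$$
An agent of type $s\in\{0,1\}^n$ receives the deterministic reward $(1-\varepsilon s_a)/b_a$ from arm $a$. Instance $+$ has the $2^d$ types of even weight, and instance $-$ has those of odd weight.

Any $d$ pulls miss some coordinate. Flipping that coordinate matches the agents of the two instances without changing their rewards in the window. So (5) applies. All rewards are at least $(1-\varepsilon)^2\ge16^{-\varepsilon}$, and hence $F_\pm\ge16^{-d}$ everywhere.

Parametrize policies by $y\in\Delta^n$ through $\pi_a=b_ay_a/\langle b,y\rangle$. Type $s$ then has expected reward $(1-\varepsilon\langle s,y\rangle)/\langle b,y\rangle$. Let $f_\pm=\ln F_\pm$. The sum $f_++f_-$ is concave in $\pi$. At $y^0$ its partial derivative in $\pi_a$ is $\langle b,y^0\rangle E_a/b_a$, which does not depend on $a$. So $y^0$ maximizes $f_++f_-$.

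The difference $\Delta=f_+-f_-$ is an iterated finite difference:
$$\Delta(y)=\sum_s(-1)^{|s|}\ln(1-\varepsilon\langle s,y\rangle)=(-1)^d\,d!\,\varepsilon^n\prod_ay_a\int_{[0,1]^n}\frac{dt}{(1-\varepsilon\langle t,y\rangle)^n}.$$
Restrict all functions to the line $y^0+x(e_1-e_2)$. At $x=0$, the logarithmic derivative of $\prod_ay_a$ is $4n/3$. That of the integral has absolute value at most $n\varepsilon/(1-\varepsilon)\le n$. The integral is at least 1, and $\prod_ay^0_a=\frac34n^{-n}$. Therefore
$$|\Delta'(0)|\ge\frac n3\cdot d!\,\varepsilon^n\cdot\frac34n^{-n}\ge\frac14\Big(\frac\varepsilon e\Big)^n=:c.$$

On this line, each $\ln(1-\varepsilon\langle s,y\rangle)$ has second derivative at least $-1$, and $-\ln\langle b,y\rangle$ is convex. So $f_\pm''\ge-2^d$. Take $x$ with the sign of $\Delta'(0)$ and with $|x|=c2^{-d-1}\le1/(2n)$, so that both $x$ and $-x$ give points of the simplex. Then
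$$f_+(x)+f_-(-x)\ge f_+(0)+f_-(0)+c^22^{-d-2}.$$

Since $y^0$ maximizes the sum, every policy $\pi$ satisfies
$$\ln\frac{F_+^\star}{F_+(\pi)}+\ln\frac{F_-^\star}{F_-(\pi)}\ge c^22^{-d-2}.$$
Finally, $F_\pm^\star-F_\pm(\pi)\ge F_\pm(\pi)\ln(F_\pm^\star/F_\pm(\pi))$ and $F_\pm\ge16^{-d}$. So (5) gives
$$R_T\ge16^{-d}c^22^{-d-3}\,T\ge2^{-O(d)}(d2^{-d})^{2d}\,T.\qquad∎$$
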